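\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}

\newcommand{\E}[1]{\boldsymbol{E}\{#1\}}
\newcommand{\pk}[1]{\boldsymbol{P}\{#1\}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\Hab}{H_{\alpha,\beta}}
\newcommand{\hab}{h_{\alpha,\beta}}
\newcommand{\QED}{\hfill $\Box$\medskip}

\begin{document}

\centerline{\Large On the Lower Tail of Beta-Product Convolutions: A Short Proof}

\vskip 1cm
\centerline{Claude. Autonomous unpublished manuscript}
\vskip 0.6cm

\noindent{\bf Abstract:} Consider the product $RS$ of a positive random variable $R$ and an independent beta random variable $S$ with parameters $\alpha,\beta>0$. By a theorem of Hashorva, if the distribution function of $RS$ is regularly varying at 0 with index $\gamma\in(0,\alpha)$, then so is that of $R$. We deduce this from dominated convergence and one elementary inequality. The same argument gives Hashorva's inversion formula and, for $\beta\ge1$, the regular variation of the density of $RS$. The last property was also asserted for $\beta<1$. We show that it can fail in that range, and determine when it holds. The Gumbel case of the theorem is proved as well.

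\medskip
\noindent{\it AMS 2000 subject classification:} Primary 60G70; Secondary 26A12, 60E05.

\medskip
\noindent{\it Key words and phrases:} Random scaling; beta distribution; regular variation; lower tail asymptotics; monotone density argument; Weyl fractional integral.

\section{Introduction}
Let $R$ be a positive random variable with distribution function (df) $H$, and let $S$ be independent of $R$ and beta distributed with parameters $\alpha,\beta>0$. The df $\Hab$ of
\begin{equation}\label{model}
W\eqd RS
\end{equation}
is called a beta-product convolution; its density is denoted by $\hab$. Such products describe deflated risks, the squared components of elliptical random vectors, and the generators of Archimedean copulas. In these examples one often knows $W$ and wants information on $R$.

The main asymptotic result of Hashorva (2010), Theorem 4.1 there, concerns this question for small values. Its central assertion is a converse: if $\Hab$ is regularly varying at 0 with index $\gamma\in(0,\alpha)$, then so is $H$. The theorem adds that $\hab$ is then regularly varying with index $\gamma-1$, and it also treats the case where $1/R$ is in the Gumbel max-domain of attraction.

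We know of three approaches to such a converse for general $\beta$. Hashorva (2010) recovers $H$ from $\Hab$ by repeated fractional differentiation, and needs at each stage the asymptotics of two integrals with a singular kernel. For the upper tail, Hashorva and Pakes (2010) give an alternative argument: they multiply $W$ by an independent gamma variable and appeal to the converse for gamma multipliers, which amounts to Karamata's Tauberian theorem for Laplace transforms. Finally, one can apply Theorem 2.3 of Jacobsen et al.\ (2009) to $1/R$ and $1/S$. That theorem covers multipliers with a non-vanishing Mellin transform, and its proof uses Potter bounds, vague compactness and Fourier transforms of tempered distributions.

The aim of this paper is a proof which needs none of these tools. We first multiply $W$ by one more beta variable, chosen so that $\beta$ is raised to an integer $n$. This preserves regular variation, by dominated convergence. The new multiplier is a product of $n$ independent powers of uniform variables, and a one-line inequality removes these factors one at a time.

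The ingredients are classical. The first step is an instance of the lemma of Breiman (1965), and the idea of an auxiliary multiplier is present in the gamma argument of Hashorva and Pakes (2010), the closest precedent for our proof. Completing a fractional order to an integer is a standard device for Abel's integral equation and for Ces\`aro means (see Hardy (1949)), and it appears in the inversion formula of Pakes and Navarro (2007). The removal of one factor is the monotone density argument (Bingham et al.\ (1987), Theorem 1.7.2). It settles the known case $\beta=1$, for which see Omey and Cadena (2022) and Cadena (2026); tails for $\alpha=1$ and integer $\beta$ are studied in Larsson (2008). Our contribution is to combine these ideas so that the general case reduces to $\beta=1$.

One clause of the original theorem has to be corrected. For $\beta<1$ the assertion on $\hab$ is false, as an explicit example shows, and we replace it by a necessary and sufficient condition. All the other assertions are proved under their original assumptions.

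The paper is organised as follows. Section 2 fixes the notation. Section 3 states the inversion formula, which here is a by-product and is not used for the asymptotics. Section 4 contains the main theorem and the counterexample, and Section 5 an application. The proofs are in Section 6.

\section{Preliminaries}
For $a,b>0$ let $B_{a,b}$ be a random variable with df $G_{a,b}$ and density
$$g_{a,b}(s)=\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b)}s^{a-1}(1-s)^{b-1},\quad s\in(0,1),$$
where $g_{a,b}=0$ outside $(0,1)$. We put $B_{a,0}=1$. Factors in a product are always independent, and $X\sim K$ means that $X$ has df $K$. If $X\sim K$ is positive, then $XB_{a,b}$ has df and density
\begin{equation}\label{df}
K_{a,b}(x)=\E{G_{a,b}(x/X)}=\E{K(x/B_{a,b})},\qquad k_{a,b}(x)=\E{X^{-1}g_{a,b}(x/X)},\quad x>0.
\end{equation}
We always use this version of the density, which is the one in Hashorva (2010).

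For $a,b,c>0$ and $0<u<v<1$, the function $g_{a,b}(u/v)g_{a+b,c}(v)/v$ is a constant multiple of $u^{a-1}(v-u)^{b-1}(1-v)^{c-1}$. Its integral over $v\in(u,1)$ is therefore $g_{a,b+c}(u)$, for every $u$. This is the familiar identity
\begin{equation}\label{beta}
B_{a,b}B_{a+b,c}\eqd B_{a,b+c}.
\end{equation}
As the computation holds for every $u$, Tonelli's theorem shows that \eqref{df} gives the same density at every $x$ whether we write a product as $XB_{a,b+c}$, as $(XB_{a,b})B_{a+b,c}$ or as $(XB_{a+b,c})B_{a,b}$.

The ratio $G_{\alpha,\beta}(s)/s^\alpha$ is positive and continuous on $(0,1]$, and it tends to $c_0=\Gamma(\alpha+\beta)/(\Gamma(\alpha+1)\Gamma(\beta))$ as $s\downarrow0$. Hence there are constants $c_1,c_2\in(0,\infty)$ with
\begin{equation}\label{bound}
c_1\min(1,s^\alpha)\le G_{\alpha,\beta}(s)\le c_2\min(1,s^\alpha),\quad s>0.
\end{equation}

For a measurable function $f$ which is finite and positive on some interval $(0,x_0)$, we write $f\in RV_\gamma$ if $f(tx)/f(x)\to t^\gamma$ as $x\downarrow0$ for every $t>0$. Nothing about regular variation beyond this definition will be used.

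\section{Distributional Properties}
Put $p_s(x)=x^s$. For $b>0$ the Weyl and the Weyl-Stieltjes integrals are
$$(I_bf)(x)=\frac1{\Gamma(b)}\int_x^\infty(y-x)^{b-1}f(y)\,dy,\qquad
(\mathcal J_{b,f}K)(x)=\frac1{\Gamma(b)}\int_{(x,\infty)}(y-x)^{b-1}f(y)\,dK(y).$$
Writing out the expectations in \eqref{df}, with $s=x/y$, gives
\begin{equation}\label{weyl}
K_{a,b}(x)=\frac{\Gamma(a+b)}{\Gamma(a)}x^a(I_bp_{-a-b}K)(x),\qquad
xk_{a,b}(x)=\frac{\Gamma(a+b)}{\Gamma(a)}x^a(\mathcal J_{b,p_{1-a-b}}K)(x).
\end{equation}
The following recursion for recovering $H$ from $\Hab$ is Theorem 3.2 of Hashorva (2010), with the intermediate df's made explicit.

\begin{theo}\label{th:inv}
Let $R\sim H$ be positive and $\alpha>0$. Let $\beta=\beta_0>\beta_1>\cdots>\beta_{k+1}=0$, $k\ge0$, be such that $\delta_i:=1+\beta_i-\beta_{i-1}\in(0,1)$ for $1\le i\le k+1$. Denote by $H_i$ the df of $RB_{\alpha+\beta_i,\beta-\beta_i}$, so that $H_0=H$ and $H_{k+1}=\Hab$. For $1\le i\le k+1$ the df $H_i$ has a density, and for all $x>0$
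\begin{equation}\label{inv}
H_{i-1}(x)=\frac{\Gamma(\alpha+\beta_i)}{\Gamma(\alpha+\beta_{i-1})}x^{\alpha+\beta_{i-1}}
\Bigl[(\alpha+\beta_i)(I_{\delta_i}p_{-\alpha-\beta_i-1}H_i)(x)-(\mathcal J_{\delta_i,p_{-\alpha-\beta_i}}H_i)(x)\Bigr].
\end{equation}
\end{theo}

\section{Lower Tail Asymptotics}
We now state Theorem 4.1 of Hashorva (2010), with the density assertion placed in a separate part and restricted to the range in which it always holds.

\begin{theo}\label{th:main}
Let $R\sim H$ be positive and independent of $S=B_{\alpha,\beta}$, where $\alpha,\beta>0$.

a) If the df of $1/R$ is in the Gumbel max-domain of attraction, then $\Hab\in RV_\alpha$.

b) If $\Hab\in RV_\gamma$ with $\gamma\in(0,\alpha)$, then $H\in RV_\gamma$ and
\begin{equation}\label{const}
\lim_{x\downarrow0}\frac{H(x)}{\Hab(x)}=\frac1{\E{S^{-\gamma}}}\in(0,\infty).
\end{equation}

c) If the assumption of b) holds and $\beta\ge1$, then $\hab\in RV_{\gamma-1}$ and
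\begin{equation}\label{mises}
\lim_{x\downarrow0}\frac{x\hab(x)}{\Hab(x)}=\gamma.
\end{equation}
\end{theo}

The next example shows that c) fails for every $\beta\in(0,1)$ and all $0<\gamma<\alpha$.

\medskip
\noindent{\bf Example 1.} Fix such parameters and let $H(x)=\lceil1/x\rceil^{-\gamma}$, $x>0$. Thus $R=1/m$ with probability $w_m=m^{-\gamma}-(m+1)^{-\gamma}$, $m\ge1$. We have $H(x)\le x^\gamma$ for all $x>0$, and $H(x)/x^\gamma\to1$ as $x\downarrow0$. By \eqref{df} and dominated convergence $\Hab(x)/x^\gamma\to\E{S^{-\gamma}}$, so $\Hab\in RV_\gamma$. The density is the finite sum
$$\hab(x)=\sum_{m<1/x}m\,w_m\,g_{\alpha,\beta}(mx),\quad x\in(0,1).$$
It is finite and continuous at irrational points. Since $\beta<1$, it tends to infinity as $x\uparrow1/m$. Hence for each $m\ge2$
$$\lim_{x\uparrow1/m}\frac{\hab(\sqrt2\,x)}{\hab(x)}=0.$$
The ratio thus stays below $\frac12(\sqrt2)^{\gamma-1}$ on a sequence of intervals accumulating at 0. Therefore $\hab\notin RV_{\gamma-1}$, and this remains so after any change of $\hab$ on a null set.

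\medskip
The argument in Hashorva (2010) passes to the limit in an integral with respect to the measure $dH(xy)/H(x)$ on $y>1$. The integrand contains the factor $(y-1)^{\beta-1}$, which is unbounded when $\beta<1$, and regular variation of $H$ does not control the contribution of $y$ near 1. This contribution is the only obstruction.

\begin{prop}\label{prop}
Let $\beta\in(0,1)$ and $\Hab\in RV_\gamma$ with $\gamma\in(0,\alpha)$. Then $\hab\in RV_{\gamma-1}$ if and only if \eqref{mises} holds, and this is the case if and only if
\begin{equation}\label{cond}
\lim_{r\uparrow1}\limsup_{x\downarrow0}\frac1{H(x)}\int_{(x,x/r]}(1-x/y)^{\beta-1}\,dH(y)=0.
\end{equation}
In particular, these statements hold if $H$ has a density $h$ near 0 with $yh(y)=O(H(y))$ as $y\downarrow0$.
\end{prop}

\section{An Application}
Let $\boldsymbol X\eqd RA\boldsymbol U$ be an elliptical random vector in $\mathbb R^k$, $k\ge2$. Here $\boldsymbol U$ is uniform on the unit sphere and independent of $R>0$, and $AA^\top$ is a correlation matrix. Then $X_1^2\eqd R^2B_{1/2,(k-1)/2}$, see Fang et al.\ (1990).

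Suppose that the df of $|X_1|$ is in $RV_\gamma$ with $\gamma\in(0,1)$. Theorem \ref{th:main}, applied to $R^2$ with index $\gamma/2$, shows that the df of $R$ is in $RV_\gamma$. If $k\ge3$, it also shows that the density of $|X_1|$ is in $RV_{\gamma-1}$. For $k=2$ the conclusion on the density can fail: give $R^2$ the df of Example 1 with index $\gamma/2$.

\section{Further Results and Proofs}
We begin with a lemma on a single factor $B_{a,1}$, and then prove the results of Sections 3 and 4.

\begin{lem}\label{lem}
Let $X\sim K$ be positive, let $a>0$, and let $F$ and $f$ be the df and the density of $XB_{a,1}$. Then
\begin{equation}\label{one}
K(x)=F(x)-xf(x)/a,\quad x>0.
\end{equation}
If $F\in RV_\gamma$ with $\gamma\in(0,a)$, then $xf(x)/F(x)\to\gamma$ and $K(x)/F(x)\to1-\gamma/a$ as $x\downarrow0$. In particular, $f\in RV_{\gamma-1}$ and $K\in RV_\gamma$.
\end{lem}

\noindent\textsc{Proof of Lemma \ref{lem}.} Since $G_{a,1}(s)=\min(1,s^a)$, formula \eqref{df} gives
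$$F(x)=\E{\min(1,(x/X)^a)}=K(x)+D(x),\qquad D(x):=\E{(x/X)^a;\,X>x}=xf(x)/a,$$
which is \eqref{one}. For $t>0$, bound the minimum in $F(tx)$ by its first entry on $\{X\le x\}$ and by its second entry on $\{X>x\}$. This yields $F(tx)\le K(x)+t^aD(x)$, that is,
$$\frac{F(tx)}{F(x)}-1\le(t^a-1)\frac{D(x)}{F(x)}.$$
If $F\in RV_\gamma$, then for $0<s<1<t$ we obtain
$$\frac{t^\gamma-1}{t^a-1}\le\liminf_{x\downarrow0}\frac{D(x)}{F(x)}\le\limsup_{x\downarrow0}\frac{D(x)}{F(x)}\le\frac{s^\gamma-1}{s^a-1}.$$
Letting $s,t\to1$ shows that $D(x)/F(x)\to\gamma/a\in(0,1)$, and the claims follow. \QED

\noindent\textsc{Proof of Theorem \ref{th:inv}.} Fix $i$ and put $a=\alpha+\beta_i$ and $b=\beta_{i-1}-\beta_i=1-\delta_i$. Let $X\sim H_{i-1}$. By \eqref{beta}, $Y=XB_{a,b}$ has df $H_i$, which therefore has a density, and $YB_{a+b,\delta_i}\eqd XB_{a,1}$. By \eqref{weyl} the df $F$ and the density $f$ of this product satisfy
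$$F(x)=\frac{\Gamma(a+1)}{\Gamma(a+b)}x^{a+b}(I_{\delta_i}p_{-a-1}H_i)(x),\qquad
xf(x)=\frac{\Gamma(a+1)}{\Gamma(a+b)}x^{a+b}(\mathcal J_{\delta_i,p_{-a}}H_i)(x).$$
Inserting these in \eqref{one}, with $K=H_{i-1}$, gives \eqref{inv}. \QED

\noindent\textsc{Proof of Theorem \ref{th:main}.} a) By \eqref{bound} we have $G_{\alpha,\beta}(x/R)/x^\alpha\le c_2R^{-\alpha}$. If $\E{R^{-\alpha}}<\infty$, then dominated convergence in \eqref{df} gives $\Hab(x)/x^\alpha\to c_0\E{R^{-\alpha}}>0$, and so $\Hab\in RV_\alpha$.

The finiteness of this moment is standard (see Resnick (1987)); we include the argument. Let $Q(u)=\pk{1/R>u}$. By assumption $nQ(b_n+a_nz)\to e^{-z}$ for all real $z$, with suitable $a_n>0$ and $b_n$. We may suppose that $1/R$ is unbounded, and then $b_n\to\infty$. As $Q=1$ on $(-\infty,0]$, for each $z>0$ we have $b_n-a_nz>0$ eventually, hence $Q(2b_n)\le Q(b_n+a_nz)$. Thus $nQ(2b_n)\to0$. Taking the largest $n$ with $b_n\le u$ gives $Q(2u)/Q(u)\le Q(2b_n)/Q(b_{n+1})\to0$ as $u\to\infty$. By the ratio test $\sum_{j\ge0}2^{j\alpha}Q(2^j)<\infty$, so $\E{R^{-\alpha}}<\infty$.

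\medskip
b) Choose an integer $n>\beta$ and put $T=B_{\alpha+\beta,n-\beta}$. Then $ST\eqd B_{\alpha,n}$ by \eqref{beta}, and $\E{T^{-\alpha}}<\infty$ because $\alpha<\alpha+\beta$. For $t\ge1$, \eqref{bound} gives $G_{\alpha,\beta}(ts)\le(c_2/c_1)t^\alpha G_{\alpha,\beta}(s)$ for all $s>0$, and hence $\Hab(tx)\le(c_2/c_1)t^\alpha\Hab(x)$ for all $x>0$. By dominated convergence
\begin{equation}\label{up}
\frac{H_{\alpha,n}(x)}{\Hab(x)}=\boldsymbol E\Bigl\{\frac{\Hab(x/T)}{\Hab(x)}\Bigr\}\to\E{T^{-\gamma}}\in(0,\infty),\quad x\downarrow0.
\end{equation}
Thus $H_{\alpha,n}\in RV_\gamma$.

Let $X_j=RB_{\alpha+j,n-j}$, $0\le j\le n$, so that $X_0\sim H_{\alpha,n}$ and $X_n=R$. By \eqref{beta}
$$X_j\eqd X_{j+1}B_{\alpha+j,1},\quad 0\le j<n.$$
Since $\gamma<\alpha+j$, Lemma \ref{lem} carries membership of $RV_\gamma$ from the df of $X_j$ to that of $X_{j+1}$. After $n$ steps we have $H\in RV_\gamma$.

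By the same lemma, the limiting ratio of these two df's is $1-\gamma/(\alpha+j)=1/\E{B_{\alpha+j,1}^{-\gamma}}$. As $\prod_{j<n}B_{\alpha+j,1}\eqd ST$, we get $H(x)/H_{\alpha,n}(x)\to1/\E{(ST)^{-\gamma}}$. Together with \eqref{up} this gives \eqref{const}.

\medskip
c) For $\beta\ge1$ we have $W\eqd(RB_{\alpha+1,\beta-1})B_{\alpha,1}$ by \eqref{beta}. Apply Lemma \ref{lem} with $a=\alpha$, $F=\Hab$ and $f=\hab$. \QED

\noindent\textsc{Proof of Proposition \ref{prop}.} Write $F=\Hab$, $g=g_{\alpha,\beta}$, $\phi(s)=sg(s)$ and $\kappa=1/\E{S^{-\gamma}}$. For $r\in(0,1)$ split $x\hab(x)=\E{\phi(x/R)}$ into the two terms
\begin{align*}
A_r(x)&=\E{\phi(x/R);\,R>x/r}=\int_0^r[H(x/s)-H(x/r)]\phi'(s)\,ds,\\
N_r(x)&=\E{\phi(x/R);\,x<R\le x/r}.
\end{align*}
By \eqref{df} the functions $s\mapsto H(x/s)g(s)/F(x)$ are probability densities on $(0,1)$. By Theorem \ref{th:main} b) they converge pointwise, as $x\downarrow0$, to the probability density $\kappa s^{-\gamma}g(s)$. Scheff\'e's lemma shows that they converge in $L^1$. The ratio $\phi'(s)/g(s)=\alpha+(1-\beta)s/(1-s)$ is bounded on $(0,r)$, so
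$$\lim_{x\downarrow0}\frac{A_r(x)}{F(x)}=\kappa\int_0^r(s^{-\gamma}-r^{-\gamma})\phi'(s)\,ds=\gamma\kappa\int_0^rs^{-\gamma}g(s)\,ds,$$
where we integrated by parts. The right side tends to $\gamma$ as $r\uparrow1$. Consequently
\begin{equation}\label{limits}
\liminf_{x\downarrow0}\frac{x\hab(x)}{F(x)}\ge\gamma,\qquad
\limsup_{x\downarrow0}\frac{x\hab(x)}{F(x)}=\gamma+\lim_{r\uparrow1}\limsup_{x\downarrow0}\frac{N_r(x)}{F(x)}.
\end{equation}
On $[1/2,1)$ the ratio $\phi(s)/(1-s)^{\beta-1}$ lies between two positive constants, and $H(x)/F(x)\to\kappa$. Hence \eqref{limits} shows that \eqref{mises} and \eqref{cond} are equivalent.

Clearly \eqref{mises} implies $\hab\in RV_{\gamma-1}$. Conversely, if $\hab\in RV_{\gamma-1}$, then by Fatou's lemma
$$\liminf_{x\downarrow0}\frac{F(x)}{x\hab(x)}=\liminf_{x\downarrow0}\int_0^1\frac{\hab(tx)}{\hab(x)}\,dt\ge\frac1\gamma.$$
With the first inequality in \eqref{limits} this gives \eqref{mises}.

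Finally, suppose that $yh(y)\le MH(y)$ near 0. For small $x$ the integral in \eqref{cond} is then at most $MH(x/r)\int_r^1(1-s)^{\beta-1}s^{-1}\,ds$. Since $H(x/r)/H(x)\to r^{-\gamma}$, condition \eqref{cond} holds. \QED

\begin{thebibliography}{99}
\bibitem{BGT} Bingham, N.H., Goldie, C.M., and Teugels, J.L. (1987) {\it Regular Variation.} Cambridge University Press.
\bibitem{Br} Breiman, L. (1965) On some limit theorems similar to the arc-sin law. {\it Theory Probab. Appl.} {\bf 10}, 323--331.
\bibitem{Ca} Cadena, M. (2026) Beyond regular variation: The Williamson transform and Kendall renewal through Matuszewska indices. arXiv:2612.13338.
\bibitem{FKN} Fang, K.-T., Kotz, S., and Ng, K.-W. (1990) {\it Symmetric Multivariate and Related Distributions.} Chapman and Hall.
\bibitem{Har} Hardy, G.H. (1949) {\it Divergent Series.} Oxford University Press.
\bibitem{Ha} Hashorva, E. (2010) On beta-product convolutions. arXiv:1001.4684. (Statements and numbering refer to the arXiv text.)
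\bibitem{HP} Hashorva, E., and Pakes, A.G. (2010) Tail asymptotics under beta random scaling. {\it J. Math. Anal. Appl.} {\bf 372}, 496--514. arXiv:0812.0881.
\bibitem{JMRS} Jacobsen, M., Mikosch, T., Rosi\'nski, J., and Samorodnitsky, G. (2009) Inverse problems for regular variation of linear filters, a cancellation property for $\sigma$-finite measures and identification of stable laws. {\it Ann. Appl. Probab.} {\bf 19}, 210--242.
\bibitem{La} Larsson, M. (2008) {\it Tail Properties of Multivariate Archimedean Copulas.} Master's thesis, ETH Zurich and University of Zurich. arXiv:1008.1754.
\bibitem{OC} Omey, E., and Cadena, M. (2022) Analyzing a Seneta's conjecture by using the Williamson transform. arXiv:2211.04565.
\bibitem{PN} Pakes, A.G., and Navarro, J. (2007) Distributional characterizations through scaling relations. {\it Aust. N. Z. J. Stat.} {\bf 49}, 115--135.
\bibitem{Re} Resnick, S.I. (1987) {\it Extreme Values, Regular Variation, and Point Processes.} Springer.
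\end{thebibliography}

\end{document}
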